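\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry,enumerate,hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{lm}{Lemma}[subsection]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\operatorname{Re}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Exact Estimation Error of Long Autoregressions\\ Fitted to Long-Memory Time Series}
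\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AR($k$) model is fitted by the Yule-Walker method to $T$ observations of a Gaussian long-memory series and is used to forecast an independent copy. We find an exact equivalent of the mean-squared error caused by estimation, when $k$ and $T$ tend to infinity under the sole restriction $k\le T^\alpha$, $\alpha<2$. It has two terms. One is due to long memory and has order $k^{1-4d}T^{4d-2}$ for $d>1/4$. The other is $\Psi(k/T)$, where the function $\Psi$ does not depend on the process. We characterise $\Psi$ by a variational problem and show that $\Psi(c)\sim c$ at $0$ and $\Psi(c)\sim2\ee^{-\gamma}\log c$ at infinity.
\end{abstract}

A long autoregression is the simplest way to forecast a stationary series of unknown structure. It loses accuracy in two ways: the remote past is discarded, and the coefficients are estimated. Under long memory the first loss decays only like $1/k$, so the order $k$ must be large. It is therefore for large $k$ that one needs to know the second loss, which we denote by $R(k,T)$, where $T$ is the sample size.

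For short memory, the estimation error is equivalent to $\sigma_\e^2k/T$ for orders below $\sqrt T$ (see \cite{bhansali}, \cite{shibata} and \cite{ingwei}). For a memory parameter $d\in\,]0,1/2[$, \citet[Theorems 3.4.2 and 3.4.3]{godet} lets $T$ and then $k$ tend to infinity, and bounds $R(k,T)$ by
\begin{equation}\label{old}
O\Big(\frac kT\Big)\ \text{ if }d<\tfrac14,\qquad
O\Big(\frac{\sqrt k\log T}T\Big)\ \text{ if }d=\tfrac14,\qquad
O\Big(\frac{k^{1-2d}}{T^{2-4d}}\Big)\ \text{ if }d>\tfrac14 .
\end{equation}
Other work lets $k$ grow slowly with $T$. \cite{poskitt} gives rates of convergence for the coefficients. \cite{godet2} finds an equivalent of the total same-realisation error of least squares when $k^4=o(T^{1-2d-\delta})$. \cite{icg} obtain bounds in probability which require $k=o(\sqrt T)$, and $k=o(T^{1-2d})$ if $d>1/4$. For orders comparable to $T$, \cite{broersen} propose empirical formulas.

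We replace \eqref{old} by an exact equivalent, valid for all orders up to $T^\alpha$, $\alpha<2$ (Theorem \ref{main}). For $d\ge1/4$ it gains a factor $k^{2d}$ in the iterated limit. It also covers orders proportional to $T$ and orders much larger than $T$. The estimator is neither penalised nor truncated, so the main difficulty is to control it near the small values of the periodogram.

Section \ref{s1} gives the assumptions. In Section \ref{s2} we state the theorem and prove a moment bound for the fitted polynomial. Section \ref{s3} treats the three ranges of $k/T$ in turn and ends with a comparison with \eqref{old}. The lemmas are proved in the Appendix.

\section{Model}\label{s1}

We identify $\lambda\in\T=\mathbb R/2\pi\mathbb Z$ with $z=\ee^{i\lambda}$, and $|\lambda|$ is the distance to $0$. Integrals without a differential, convolutions and the norms $\|\cdot\|_p$ refer to the normalised Lebesgue measure $m$. For an arc $E$ of length $|E|$, $\av gE$ is the mean of $g$ on $E$. We write $Mg(\lambda)=\sup_{E\ni\lambda}\av{|g|}E$.

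Let $(X_n)_{n\in\mathbb Z}$ be a real centred stationary Gaussian process with autocovariances $\sigma(j)=\int\ee^{ij\lambda}f$, $\sigma(0)>0$, and let $(Y_n)_{n\in\mathbb Z}$ be an independent copy. We always assume:

\medskip\noindent
H1. $Mf\le Cf$ almost everywhere, that is, $f$ is in the Muckenhoupt class $\mathcal A_1$.

\medskip\noindent
This allows short memory with $f$ bounded above and below, long memory, and several seasonal poles. Under H1, $f$ is bounded below, and we can fix $q\in\,]1,2[$ such that $M(f^q)\le Cf^q$ (see \citealp[Chapter V]{stein}). The innovation variance is $\sigma_\e^2=\exp\int\log f$. Let $A$ be the outer function with $A(0)=1$ and $|A|^2f=\sigma_\e^2$; its Taylor coefficients are those of the AR($\infty$) representation. Let $v_k$ be the error variance of the best linear predictor based on $k$ values. For the long-memory term we need more:

\medskip\noindent
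H2. $f(\lambda)=|1-\ee^{i\lambda}|^{-2d}L(\lambda)$, where $0<d<1/2$ and $L$ is continuous at $0$ and lies between two positive constants. Moreover $v_k-\sigma_\e^2=O(1/k)$.

\medskip\noindent
H2 implies H1. Its last condition is the rate studied in Theorem 3.3.1 of \cite{godet}. That paper does not require $L$ to be bounded above, but it imposes decay conditions on the AR and MA coefficients, which we do not use. H2 holds for FARIMA processes \citep{inoue} and for fractional Gaussian noise \citep{ck}; in both cases $v_k-\sigma_\e^2\sim\sigma_\e^2d^2/k$.

\section{Autoregressive Fitting as an Extremal Problem}\label{s2}

\subsection{Rationale}

Put $J(\lambda)=T^{-1/2}\sum_{t=1}^TY_t\ee^{it\lambda}$ and $I=|J|^2$. The Fourier coefficients of $I$ are the empirical covariances $\widehat\sigma(j)=T^{-1}\sum_{t\le T-j}Y_tY_{t+j}$, which vanish for $j\ge T$. Among the polynomials $P$ with $\deg P\le k$ and $P(0)=1$, let $A_k$ minimise $\|P\|_f^2:=\int|P|^2f$ and let $\hA$ minimise $\int|P|^2I$. The minima are $v_k$ and $\hv\le\widehat\sigma(0)$. The normal equations are the theoretical and empirical Yule-Walker equations. Both polynomials are real and are almost surely well defined for every $k$.

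They give two predictors $\widehat{X_k}(1)$ and $\widehat{X_{T,k}}(1)$ of $X_{k+1}$. By independence and orthogonality,
\begin{equation}\label{R}
R(k,T):=\E\big(\widehat{X_{T,k}}(1)-\widehat{X_k}(1)\big)^2=\E\|\hA-A_k\|_f^2=\E\|\hA\|_f^2-v_k .
\end{equation}

On the scale $1/T$, the function $J/\sqrt f$ resembles the stationary process
\[
\sZ(x)=\int_0^1\ee^{isx}\dd\mathbb B(s),\qquad x\in\mathbb R,
\]
where $\mathbb B$ is a circular complex Brownian motion with $\E|\mathbb B(1)|^2=1$. This suggests a limiting problem. Let $\tau_x$ be the shift on $C(\mathbb R,\mathbb C)$. A square integrable functional $\Phi=\Phi(\sZ)$ has a spectral measure $\mu_\Phi$, defined by $\E\,\Phi(\tau_x\sZ)\overline{\Phi(\sZ)}=\int\ee^{isx}\dd\mu_\Phi(s)$. For a Borel set $B$, the map $\Phi\mapsto\mu_\Phi(B)^{1/2}$ is a seminorm dominated by the $L^2$ norm. So the set
\[
\mathcal C_c=\Big\{\Phi\in\textstyle\bigcup_{p>2}L^p:\ \E\Phi=1,\ \mu_\Phi\text{ is carried by }[0,c]\Big\}
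\]
is convex. Below, $\gamma$ is Euler's constant, and
\[
\beta_d=\frac{\Gamma(1-d)^2}{(1-2d)\Gamma(1-2d)^2\Gamma(d)^2},\qquad
\rho_d(k,T)=\begin{cases}0&\text{if }d<1/4,\\ 4\beta_{1/4}\,T^{-1}\log T&\text{if }d=1/4,\\[2pt]
\dfrac{\beta_d}{d(4d-1)}\,\dfrac{k^{1-4d}}{T^{2-4d}}&\text{if }d>1/4.\end{cases}
\]

\begin{thm}\label{main}
Fix $\alpha\in\,]1,2[$.
\begin{enumerate}[(i)]
\item For each $c>0$, $\E(|\Phi|^2|\sZ(0)|^2)$ has a unique minimiser $\Phi_c$ in $\mathcal C_c$. The function $\Psi(c)=\E|\Phi_c|^2-1$ is positive and continuous, and
\[
\Psi(c)\sim c\quad(c\to0),\qquad\Psi(c)\sim2\ee^{-\gamma}\log c\quad(c\to\infty).
\]
\item Assume H2. If $k\to\infty$ and $k\le T^\alpha$, then
\[
R(k,T)\sim\sigma_\e^2\big[\Psi(k/T)+\rho_d(k,T)\big].
\]
\item Assume only H1, and let $T\to\infty$ with $k\le T^\alpha$. Then $R(k,T)\to0$ if and only if $k/T\to0$. If $\liminf k/T>0$, then $R(k,T)\sim\sigma_\e^2\Psi(k/T)$.
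\end{enumerate}
\end{thm}

The proof is completed in Section \ref{concl}. From now on $\sigma_\e=1$ and $T$ is large. Constants $C$ may depend on $f$ and on fixed exponents, but not on $k$, $T$ or $\lambda$. We write $\|\cdot\|_{p,\Omega}$ for the norm of $L^p(\PP)$. On $\Omega\times\T$ we write $\EE=\E\int$ for the expectation and $\tn{\cdot}_p$ for the norms.

\subsection{Properties of the Periodogram}

Let $\kappa_n(x)=n(1+n|x|)^{-2}$ and $f_n=\kappa_n*f$. For $\delta>0$, $1\le s\le q$ and almost all $\mu$,
\begin{gather}
\int n(1+n|\lambda-\cdot|)^{-1-\delta}f^s\le C_\delta f_n(\lambda)^s,\label{f1}\\
f_n(\lambda)\le C(1+n|\lambda-\mu|)^{1/q}\min\big(f(\mu),f_n(\mu)\big).\label{f2}
\end{gather}
Indeed, let $B=[\lambda-1/n,\lambda+1/n]$. The integral is at most $C\inf_BM(f^s)\le C\operatorname{ess\,inf}_Bf^s$. This gives \eqref{f1} and $f_n(\lambda)\asymp\operatorname{ess\,inf}_Bf$. Then \eqref{f2} follows from $\av{f^q}B\le C(1+n|\lambda-\mu|)M(f^q)(\mu)$. In particular,
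\begin{equation}\label{f3}
f_n\le Cf,\qquad\kappa_n*(1/f+1/f_n)\le C/f_n,\qquad\av{(f/f_n)^q}E\le C\ \text{ if }|E|\ge1/n .
\end{equation}

Let $P$ be a trigonometric polynomial of degree at most $2n$, possibly vector valued. Reproducing it with a smooth compactly supported multiplier gives, for complex $|w|\le2$,
\begin{equation}\label{bern}
|P(\lambda+w/n)|+n^{-1}|P'(\lambda)|\le C\,\kappa_n*|P|(\lambda).
\end{equation}
By Jensen's inequality and \eqref{f1}, for $1\le s\le q$,
\begin{equation}\label{conv}
|g|\le C\kappa_n*|h|\quad\Longrightarrow\quad\int(|g|^2f)^s\le C\int(|h|^2f)^s .
\end{equation}

For $\phi\in C^1[0,1]$, put $J_\phi(\lambda)=T^{-1/2}\sum_t\phi(t/T)Y_t\ee^{it\lambda}$. We also set
\[
Z=J/\sqrt{f_T},\qquad\varrho(\lambda,\mu)=\E J(\lambda)\overline{J(\mu)},\qquad\eta=(1-1/q)/2.
\]

\begin{lm}\label{gauss}
\begin{enumerate}[(i)]
\item If $\phi$ and $\psi$ are bounded in $C^1$, then
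\[
|\E J_\phi(\lambda)\overline{J_\psi(\mu)}|^2\le Cf_T(\lambda)f_T(\mu)(1+T|\lambda-\mu|)^{-1-\eta}.
\]
\item For almost all $\lambda$ and all $x,y$, $\varrho(\lambda+x/T,\lambda+y/T)\to f(\lambda)\int_0^1\ee^{is(x-y)}\dd s$.
\item Let $\phi_l(s)=s^l\ee^{-xs}$ with $0\le x\le1$, and $Z_l=J_{\phi_l}(\lambda)/\sqrt{f_T(\lambda)}$. The covariance matrix of $(Z_l)_{0\le l<n}\in\mathbb R^{2n}$ is bounded and has at least $n$ eigenvalues above $1/C_n$. There is a constant $\ell\ge1$ such that, for $n\le2$, all its eigenvalues are above $1/C$ when $\lambda$ lies outside $\mathcal E=\{\operatorname{dist}(\lambda,\pi\mathbb Z)\le\ell/T\}$.
\item Let $g(z)$ be $\log^+|z|$, $\log^-|z|$ or $|z|^j$ with $j\ge1$. For all $n$ and all arcs $N$ with $T|N|\ge1$, the variable $\av{g(Z)}N$ has bounded mean and
\[
\|\av{g(Z)}N-\E\av{g(Z)}N\|_{n,\Omega}\le C_n(T|N|)^{-1/16}.
\]
\end{enumerate}
\end{lm}
\begin{proof} See Appendix \ref{a1}. \end{proof}

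Since $\operatorname{Cov}(I(\lambda),I(\mu))=|\varrho(\lambda,\mu)|^2+|\varrho(\lambda,-\mu)|^2$, part (i) and Young's inequality give
\begin{equation}\label{var}
\Var\int gI\le\frac CT\int|g|^2f_T^2 .
\end{equation}

\subsection{A Moment Bound for the Fitted Polynomial}\label{mom}

\cite{aad} show that the orthogonal polynomials of a Muckenhoupt $\mathcal A_2$ weight $w$ are bounded in $L^p(w)$ for some $p>2$. The periodogram satisfies no such condition uniformly in $T$. We use instead the self-improvement argument of \cite{gehring} and stop it at a random scale, an idea taken from stochastic homogenisation (see \citealp{as}).

Let $D$ be the polynomial without zeros in the open unit disk such that $|D|^2=I$ on $\T$ and $D(0)>0$. It is obtained by reflecting zeros of $J$ in the circle, and $|D|\ge|J|$ in the disk. Put
\[
\nu=\max(k,T),\qquad r=\ee^{-1/\nu},\qquad g^{(r)}(z)=g(rz),\qquad\Lambda=f_T/|D^{(r)}|^2 .
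\]
By \eqref{bern} and \eqref{conv}, if $\deg P\le\nu$ and $1\le s\le q$, then
\begin{equation}\label{dil}
\int(|P|^2f)^s\asymp\int(|P^{(r)}|^2f)^s .
\end{equation}

\begin{lm}\label{outer}
For every $p$, $\sup_\lambda\|\Lambda(\lambda)\|_{p,\Omega}\le C_p(\nu/T)^{C_p}$.
\end{lm}
\begin{proof} See Appendix \ref{a2}. \end{proof}

We now describe the stopping rule. The dyadic arcs of generation $n$ have length $2\pi2^{-n}$, and $x_Q$ is the centre of $Q$. Write $Q\preceq N$ if $|x_Q-x_N|\le3(|N|-|Q|)$. This relation is transitive, it holds when $Q\subset N$, and it implies $Q\subset6N$.

Suppose that a generation $n_0$ is fixed and that some arcs of generation less than $n_0$ are declared \emph{regular}. We call $Q$ \emph{good} if every $N\succeq Q$ is regular. The maximal dyadic arcs which are not good form a finite partition $\mathcal Q$ of $\T$, and each good arc is a union of members of $\mathcal Q$. For a function $F$, we denote by $F_*$ the function equal to $\av FQ$ on each $Q\in\mathcal Q$.

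\begin{lm}\label{gehr}
Let $\theta=(1-1/q)/3$ and $K\ge1$. Let $w=fh$ be an integrable weight, positive almost everywhere. Let $P$ minimise $\int|P|^2w$ under $\deg P\le k$ and $P(0)=1$, and put $F=|P|^2w$. Declare $N$ regular if $\av{h^{1/\theta}+\log^-h}N\le K$. There is $s_0>1$, depending only on $f$ and $K$, such that $\|F_*\|_{s_0}\le2\int F$.
\end{lm}
\begin{proof} See Appendix \ref{a3}. \end{proof}

\begin{prop}\label{high}
There is $s\in\,]1,q]$ such that, for all $k$,
\[
\||A_k|^2f\|_s\le C\qquad\text{and}\qquad\tn{\,|\hA|^2f}_s\le C(1+k/T)^C .
\]
\end{prop}
\begin{proof}
For the first bound, take $h=1$ in Lemma \ref{gehr}, let $n_0\to\infty$ and use Fatou's lemma.

For the second, take $w=I$ and $T\le2^{n_0}<2T$. Then $h\le C|Z|^2$ and $\log^-h\le2\log^-|Z|+f/f_T$. By \eqref{f3} and Lemma \ref{gauss}(iv), we can fix $K$ so that an arc of generation $n_0-i$, $i\ge1$, is irregular with probability at most $C_n2^{-in}$ for every $n$.

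Let $\tau=2^{n_0}m(Q)$ on $Q\in\mathcal Q$. If $\tau(\lambda)\ge2^j>1$, then $\lambda\in6N$ for an irregular $N$ of some generation $n_0-i$ with $i\ge j$. There are at most seven candidates in each generation, so $\tn\tau_n\le C_n$ for all $n$.

Let $F_0$ be obtained by averaging $F$ on the arcs of generation $n_0$. Then $F_0\le\tau F_*$, and $\|F_*\|_{s_0}\le2\widehat\sigma(0)$. Hence $\tn{F_0}_{s_1}\le C$ for a fixed $s_1\in\,]1,s_0[$. The Poisson kernel of radius $r$ is at most $C(\nu/T)\kappa_T$, and $|\hA D|^2$ is subharmonic. Therefore
\[
|\hA^{(r)}|^2f\le C(\nu/T)\,(f/f_T)\,\Lambda\cdot(\kappa_T*F_0).
\]
Take $1<s<\min(s_1,q)$. On each arc of generation $n_0$, the function $\kappa_T*F_0$ is comparable to a constant and $(f/f_T)^s$ has bounded mean. H\"older's inequality for the measure $\PP\otimes(f/f_T)^sm$, Lemma \ref{outer} and \eqref{dil} give the result.
\end{proof}

\section{The Error Caused by Estimating the Coefficients}\label{s3}

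\subsection{Orders Much Smaller than the Sample Size}

\begin{thm}\label{small}
Let $k/T\to0$. Under H1, $R(k,T)\to0$. Under H2, if also $k\to\infty$, then $R(k,T)\sim k/T+\rho_d(k,T)$.
\end{thm}

\begin{proof}
\emph{Linearisation.} Let $K_n$ be the Fej\'er kernel, with coefficients $(1-|j|/n)_+$. The coefficients of $\mathcal V=2K_{2k}-K_k$ equal $1$ for $|j|\le k$, and $|\mathcal V|\le C\kappa_k$. Put $\xi=f^{-1}\,\mathcal V*(I-f)$. Since $\E I=K_T*f$, a comparison of coefficients gives $f\E\xi=(2k/T)\mathcal V*(K_{2k}*f-f)$. Thus $|\E\xi|\le Ck/T$.

By \eqref{f2}, $\kappa_k(\mu-\lambda)f_T(\lambda)\le Ck(T/k)^{1/q}f(\mu)$. So \eqref{var} gives $\Var\xi(\mu)\le C(k/T)^{2\eta}$. All $L^n$ norms of a Gaussian quadratic form are comparable, hence $\tn\xi_n\le C_n(k/T)^\eta$.

Let $\Pi$ be the orthogonal projection of $L^2(f)$ on the span of $z,\dots,z^k$, and let $\Delta=\hA-A_k$. The normal equations read $\Pi A_k=0$ and $\Pi(\hA(1+\xi))=0$. Therefore
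\[
-\Delta=\Pi\big(A_k(\xi-\E\xi)\big)+\Pi(A_k\E\xi)+\Pi(\Delta\xi).
\]
For any $\delta>0$, Proposition \ref{high} gives
\[
\E\|\Delta\xi\|_f^2\le\delta^2R+\tn{\,|\Delta|^2f}_s\,\tn{\xi^21_{|\xi|>\delta}}_{s/(s-1)}\le\delta^2R+C_\delta(k/T)^2 .
\]
With $V=\E\|\Pi(A_k(\xi-\E\xi))\|_f^2\le C(k/T)^{2\eta}$, we obtain
\[
|\sqrt R-\sqrt V|\le\delta\sqrt R+C_\delta k/T .
\]
This proves the first claim. For the second, it remains to show that $V\sim k/T+\rho_d$.

\emph{Splitting of $V$.} The polynomials $\psi_j=z^j\overline{A_{j-1}}/\sqrt{v_{j-1}}$, $1\le j\le k$, form an orthonormal basis of the range of $\Pi$. Let $\bh=(\R A_k\overline{\psi_j})_{j\le k}$, an even function of $\lambda$ with values in $\mathbb R^k$. Then $V=\mathcal B(\bh,\bh)$, where
\[
\mathcal B(\mathbf g,\bh)=2\iint\mathbf g(\lambda)\cdot\bh(\mu)\,|\varrho(\lambda,\mu)|^2 .
\]
By \eqref{bern}, \eqref{f3} and Cauchy-Schwarz, $|P|^2f_k\le C\kappa_k*(|P|^2f)$ if $\deg P\le k$. This gives $\sum_j|\psi_j|^2\le Ck/f_k$. It also gives $|A_k|^2\le C/f_k$, because $|A|^2f=1$ and $\|A_k-A\|_f^2=v_k-1\le C/k$. Using \eqref{bern} again,
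\[
|\bh|+k^{-1}|\bh'|\le C\sqrt k/f_k,\qquad\text{where }f_k\asymp(|\lambda|+1/k)^{-2d}.
\]
Let $\bh_0$ be the value of $\bh$ at $\lambda=0$. Put $\bh_1=\bh_01_{|\lambda|\le1/k}$ and $\bh_2=\bh-\bh_1$. The last display yields $|\bh_2|f\le C\sqrt k$ and $\int|\bh_1|f\le C/\sqrt k$. Hence $\mathcal B(\bh_1,\bh_2)=O(1/T)$ by Lemma \ref{gauss}(i).

\emph{The regular part.} Substitute $\mu=\lambda+x/T$ in $(T/k)\mathcal B(\bh_2,\bh_2)$. The integrand is dominated by $C(1+|x|)^{-1-\eta}$. Moreover $k^{-1/2}|\bh(\mu)-\bh(\lambda)|\le Ck|x|/T\to0$. By Lemma \ref{gauss}(ii) and Plancherel's formula,
\[
\frac Tk\mathcal B(\bh_2,\bh_2)=\frac1k\sum_{j=1}^k\frac2{v_{j-1}}\int_{|\lambda|>1/k}\big(\R z^{-j}A_kA_{j-1}f\big)^2+o(1).
\]
The functions $A_k\sqrt f\,1_{|\lambda|>1/k}$ are uniformly bounded, and $A_j\sqrt f\to A\sqrt f$ in $L^2$. So the terms of the sum are bounded, and $A_kA_{j-1}f1_{|\lambda|>1/k}$ tends in $L^2$ to the unimodular function $A^2f$ as $j,k\to\infty$. By the Riemann-Lebesgue lemma the terms tend to $1$. Thus $\mathcal B(\bh_2,\bh_2)\sim k/T$.

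\emph{The pole.} We have $\mathcal B(\bh_1,\bh_1)=|\bh_0|^2\Var\int_{|\lambda|\le1/k}I$. By \eqref{var},
\[
|\bh_0|^2\Var\int_{|\lambda|>1/k}I\le\frac{Ck^{1-4d}}T\int_{1/k}^\pi\lambda^{-4d}\dd\lambda=o(k/T).
\]
Consequently
\begin{equation}\label{two}
V\sim\frac kT+A_k(1)^2\,\Sigma\,\Var\widehat\sigma(0),\qquad\Sigma=\sum_{j<k}\frac{A_j(1)^2}{v_j}.
\end{equation}
The second term is the one which appears for fixed $k$ in Theorem 3.4.1 of \cite{godet}. If $d<1/4$ it is $O(k^{1-4d}/T)$ by \eqref{var}, and the proof is complete.

Let $d\ge1/4$ and $G_d=\Gamma(1-d)/\Gamma(1-2d)$. The number $1/\Sigma$ is the variance of the best linear unbiased estimator of the mean from $k$ observations. For $f$ as in H2, Theorem 6.1 of \cite{adenstedt} gives
\[
\Sigma\sim\frac{G_d^2\,k^{1-2d}}{(1-2d)L(0)}.
\]
Let $\pi_j$ be the partial autocorrelations. Then $A_j(1)=(1-\pi_j)A_{j-1}(1)$ and $\sum_{j>k}\pi_j^2\le\log v_k\le C/k$. By Cauchy-Schwarz, $|\log(A_j(1)/A_k(1))|\le C\sqrt\delta$ for $k\le j\le(1+\delta)k$. Subtracting the values of $\Sigma$ at $(1+\delta)k$ and $k$, and then letting $\delta\to0$, we get $A_k(1)^2\sim G_d^2k^{-2d}/L(0)$.

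Finally,
\[
\Var\widehat\sigma(0)=\frac2{T^2}\sum_{s,t\le T}\sigma(s-t)^2=\frac2T\iint K_T(\lambda-\mu)f(\lambda)f(\mu).
\]
This is a positive quadratic form in $f$ with a nonnegative kernel, and it is $O(1/T)$ on constants. If $g=L(0)|1-z|^{-2d}$, then $|f-g|\le\delta g+C_\delta$ for every $\delta>0$. So we may replace $f$ by $g$, whose covariances are equivalent to $aj^{2d-1}$ with $a=L(0)/(G_d\Gamma(d))$. As in \cite{hosking}, the sum is then equivalent to $4a^2T^{-1}\log T$ if $d=1/4$, and to $a^2T^{4d-2}/(d(4d-1))$ if $d>1/4$. Since $A_k(1)^2\,\Sigma\,a^2\sim\beta_dk^{1-4d}$, the second term of \eqref{two} is equivalent to $\rho_d(k,T)$.
\end{proof}

\subsection{Orders Proportional to the Sample Size}

Here linearisation fails. The problem defining $\Phi_c$ plays the part of the cell problem of \cite{pv}, and we pass to the limit in the manner of the two-scale method of \cite{bmw}.

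\begin{thm}\label{prop}
For $c>0$, the minimiser $\Phi_c$ exists and is unique. Under H1, if $T\to\infty$ and $k/T\to c$, then $R(k,T)\to\Psi(c)$.
\end{thm}

\begin{proof}
Uniqueness follows from strict convexity, since $\sZ(0)\ne0$ almost surely.

\emph{Compactness.} On $\Omega\times\T$, define $\sZ_T(x)=J(\lambda+x/T)/\sqrt{f(\lambda)}$. For almost all $\lambda$, its covariances converge to those of $\sZ$ by Lemma \ref{gauss}(ii). Its covariances without conjugation tend to $0$ by Lemma \ref{gauss}(i). The latter also bounds the moments of $\sZ_T(x)$ and $\sZ_T'(x)$, locally uniformly in $x$. Hence $\sZ_T\to\sZ$ in law in $C(\mathbb R,\mathbb C)$.

Let $\vartheta_x$ be the rotation $\lambda\mapsto\lambda+x/T$. Since $f\circ\vartheta_x/f\to1$ in measure, every bounded continuous $\Phi$ satisfies
\begin{equation}\label{shift}
\Phi(\sZ_T)\circ\vartheta_x-\Phi(\tau_x\sZ_T)\to0\quad\text{in measure}.
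\end{equation}

Put $u_T=\hA/A$. Then $\EE u_T=1$, $|u_T|^2=|\hA|^2f$ and $\EE|u_T\sZ_T(0)|^2=\E\hv$. By Proposition \ref{high}, $u_T$ is bounded in $L^{2s}$. So any subsequence has a further subsequence along which $(u_T,\sZ_T)$ converges in law to some $(u,\sZ)$, with $u\in L^{2s}$ and
\begin{equation}\label{lim}
\E u=1,\qquad\E\|\hA\|_f^2\to\E|u|^2,\qquad\E\hv\to\E|u\sZ(0)|^2 .
\end{equation}
Let $\Phi_*=\E(u\mid\sZ)$.

\emph{The limit is admissible.} Let $g$ be a Schwartz function such that $\widehat g(y)=\int g(x)\ee^{ixy}\dd x$ has compact support disjoint from $[0,c]$. If we replace $1/A\in H^2$ by its Taylor polynomial of degree $\lfloor\sqrt T\rfloor$, then $u_T$ changes by $o(1)$ in $L^1$ and becomes a polynomial of degree at most $k+\sqrt T$. Therefore $\int g(x)\,u_T\circ\vartheta_x\dd x\to0$ in $L^1$. Multiply by $\overline{\Phi(\sZ_T)}$, integrate, and use \eqref{shift}. This gives
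\[
\int g(x)\,\E\big[\Phi_*(\sZ)\overline{\Phi(\tau_{-x}\sZ)}\big]\dd x=0
\]
for bounded continuous $\Phi$, and by density for $\Phi=\Phi_*$. Thus $\int\widehat g\dd\mu_{\Phi_*}=0$, and $\Phi_*\in\mathcal C_c$.

\emph{The limit is optimal.} Let $1+\Phi_0\in\mathcal C_c$, with $\Phi_0\in L^p$ and $p>2$. Choose a bounded continuous centred $\Phi$ within $\delta$ of $\Phi_0$ in $L^p$. The Gaussian process $\sZ$ is mixing, so $\mu_\Phi$ has no atoms.

Let $b=\Phi(\sZ_T)=\sum_lb_lz^l$ and $j=\lfloor\sqrt T\rfloor$, and put $\widetilde b=\sum_{1\le l\le k-j}b_lz^l$. The measure $\sum_l\E|b_l|^2\delta_{l/T}$ has Fourier transform $\EE[(b\circ\vartheta_x)\overline b]$. By \eqref{shift} and L\'evy's theorem it converges weakly to $\mu_\Phi$. Hence
\[
\tn{b-\widetilde b}_2^2\to\mu_\Phi(\mathbb R\setminus[0,c])\le\delta^2 .
\]
By the theorem of M. Riesz, $\tn{\widetilde b}_n\le C_n\tn b_n$ for $1<n<\infty$. Interpolation between $L^2$ and $L^p$ then shows that $\limsup_T\tn{(b-\widetilde b)\sZ_T(0)}_2$ tends to $0$ with $\delta$.

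The polynomial $A_j(1+\widetilde b)$ competes with $\hA$, so
\[
\E\hv\le\EE\big[|A_j|^2f\,|1+\widetilde b|^2|\sZ_T(0)|^2\big].
\]
The factor $|A_j|^2f$ tends to $1$ in $L^1$ and is bounded in $L^s$. For fixed $\Phi$ the other factors are bounded in every $L^n$, so the first may be dropped. Letting $T\to\infty$ and then $\delta\to0$, we get $\lim\E\hv\le\E|(1+\Phi_0)\sZ(0)|^2$. By \eqref{lim},
\[
\E|\Phi_*\sZ(0)|^2+\E|(u-\Phi_*)\sZ(0)|^2\le\inf_{\Phi\in\mathcal C_c}\E|\Phi\,\sZ(0)|^2 .
\]
So $\Phi_*$ is the minimiser and $u=\Phi_*$. The limit does not depend on the subsequence. We conclude by \eqref{R} and \eqref{lim}, since $v_k\to1$.
\end{proof}

\subsection{Orders Much Larger than the Sample Size}

In this subsection $c=k/T\to\infty$ and $c\le T^{\alpha-1}$. For $k=\infty$ the minimiser would be $D(0)/D$, whose mean-squared error is infinite. We compare $\hA$ with a smoothed truncation of it. Let $W$ be a Schwartz function with integral $1$ whose Fourier transform is supported in $[-1,1]$. Put
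\[
S(\lambda)=\int_{\mathbb R}\frac{W(x)}{D^{(r)}(\lambda+x/k)}\dd x,\qquad\Xi=SD-1 .
\]
Then $S$ is a polynomial of degree at most $k$. The first lemma says that $\Xi$ is small. The second, which is deterministic, transfers this to $\hA$.

\begin{lm}\label{trial}
\begin{enumerate}[(i)]
\item If $t>1$ is close enough to $1$, then $\EE(f/|D^{(r)}|^2)^t\le Cc^{2t-2}$.
\item If $p\ge6$, then $\EE|\Xi|^p\le C_pc^{-2}$.
\item For all $\epsilon,b>0$ there is $\ell'\ge1$ such that $\E(\av{|\Xi|^4}Q-\epsilon^4/2)_+=O(c^{-b})$, uniformly over the arcs with $\ell'\le k|Q|\le2\ell'$.
\end{enumerate}
\end{lm}

\begin{lm}\label{stab}
For each $p\ge6$ there is $\epsilon>0$ with the following property. Let $\ell'\ge1$, and let the arcs of generation $n_0\ge1$ satisfy $\ell'\le k|Q|\le2\ell'$. Declare $N$ regular if $\av{|\Xi|^4}N\le\epsilon^4$. Let $\mathcal O$ be the union of the arcs of generation $n_0-1$ which are not good. Then
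\[
\int_{\T\setminus\mathcal O}|(\hA D)^{(r)}-D(0)|^p\le C_{p,\ell'}\,\hv^{\,p/2}\Big(m(\mathcal O)+\int|\Xi|^p\Big).
\]
\end{lm}
\begin{proof} See Appendices \ref{a4} and \ref{a5}. \end{proof}

\begin{thm}\label{large}
Under H1, if $k/T\to\infty$ and $k\le T^\alpha$, then $R(k,T)\sim2\ee^{-\gamma}\log(k/T)$.
\end{thm}

\begin{proof}
Fix $t\in\,]1,q]$ as in Lemma \ref{trial}(i), with $p=2t/(t-1)\ge6$. By H\"older's inequality, for $U\ge0$,
\begin{equation}\label{hold}
\EE U^t\le Cc^{2t-2}\ \text{ and }\ \EE|g|^p\le Cc^{-2}\quad\Longrightarrow\quad\EE\,U|g|^2\le C .
\end{equation}

\emph{The norm of $S$.} Let $U=(f/I)1_{|Z|>1/c}$. By Lemma \ref{gauss}(iii), $\PP(|Z(\lambda)|\le x)$ is at most $Cx^2$ outside $\mathcal E$ and at most $Cx$ on $\mathcal E$. Since $c\le T$, it follows from \eqref{f3} that
\[
\EE1_{|Z|\le1/c}\le Cc^{-2},\qquad\EE U^t\le C(c^{2t-2}+c^{2t-1}/T)\le Cc^{2t-2}.
\]
Also $\EE(|S|^2f)^t\le Cc^{2t-2}$, by \eqref{conv} and Lemma \ref{trial}(i). Where $|Z|>1/c$ we have $|S|\sqrt f=|1+\Xi|\sqrt U$. Two applications of \eqref{hold} give $\tn{\,|S|\sqrt f-\sqrt U}_2\le C$.

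The set $\mathcal E$ contributes $O(c/T)$ to $\EE U$. Outside $\mathcal E$, the ratio $\E U(\lambda)/\log c$ is at most $Cf/f_T$, which is bounded in $L^q$. For almost all $\lambda$, $f_T/f$ has a positive limit, and the covariance of $J/\sqrt f$ tends to that of a standard complex Gaussian variable. So $\E U(\lambda)\sim\int_{c^{-2}}^\infty\ee^{-x}x^{-1}\dd x\sim2\log c$. We conclude that
\begin{equation}\label{S}
\E\|S\|_f^2\sim2\log c .
\end{equation}

\emph{The factor $D(0)$.} We have $\log D(0)^2=\int\log(I/f)$. On $\Omega\times\T$, the ratio $I/f$ converges in law to a standard exponential variable, and its logarithm is bounded in $L^2$. Hence $\E\log D(0)^2\to-\gamma$, the bias found by \cite{dj}. Let $\Omega_0$ be the event
\[
\widehat\sigma(0)\le2\sigma(0)\quad\text{and}\quad|\log D(0)-\E\log D(0)|\le T^{-1/20}.
\]
By \eqref{f2} and \eqref{var}, the quadratic form $\widehat\sigma(0)$ has variance $O(T^{-2\eta})$. With Lemma \ref{gauss}(iv), this gives $\PP(\Omega\setminus\Omega_0)=O(T^{-b})$ for every $b$. By H\"older's inequality the complement of $\Omega_0$ is then negligible, and \eqref{S} gives
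\begin{equation}\label{S2}
\E\|D(0)S\|_f^2\sim2\ee^{-\gamma}\log c .
\end{equation}

\emph{The remainder.} Let $\Delta=\hA-D(0)S$. Since $D(0)^2\le\widehat\sigma(0)$, Proposition \ref{high}, the bound on $S$ and \eqref{dil} give $\tn{\,|\Delta^{(r)}|^2f}_{s_2}\le Cc^C$ for some $s_2>1$. So we can fix $b\ge2$ such that any set of measure $O(c^{-b})$ contributes $O(1)$ to $\EE|\Delta^{(r)}|^2f$.

Take $\epsilon$ from Lemma \ref{stab} and $\ell'$ from Lemma \ref{trial}(iii). The set $\mathcal O$ is covered by the arcs $6N$, where $N$ runs over the maximal irregular arcs of generation less than $n_0$. These $N$ are disjoint. Summing over the arcs $Q$ of generation $n_0$, we get
\[
\E\,m(\mathcal O)\le12\epsilon^{-4}\sum_Qm(Q)\,\E\big(\av{|\Xi|^4}Q-\epsilon^4/2\big)_+=O(c^{-b}).
\]
Now $\Delta D=\hA D-D(0)-D(0)\Xi$. By Lemmas \ref{stab} and \ref{trial}(ii), the function $g=(\Delta D)^{(r)}1_{\Omega_0}1_{\T\setminus\mathcal O}$ satisfies $\EE|g|^p\le Cc^{-2}$. Apply \eqref{hold} with the weight $f/|D^{(r)}|^2$. Together with the choice of $b$ and \eqref{dil}, this gives $\E\|\Delta\|_f^2\le C$. The theorem follows from \eqref{R} and \eqref{S2}.
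\end{proof}

\subsection{Conclusion}\label{concl}

\begin{proof}[Proof of Theorem \ref{main}]
Take a fractionally integrated noise with $d<1/4$ and any sequence $c_n>0$. By Theorem \ref{prop}, we can choose $T_n$ so large that $k_n=\lfloor c_nT_n\rfloor$ satisfies $n\le k_n\le T_n^\alpha$ and
\[
|R(k_n,T_n)-\Psi(c_n)|\le\min(1,c_n)/n.
\]
Let $c_n$ tend to $0$, to a positive number or to infinity. Theorems \ref{small}, \ref{prop} and \ref{large} give respectively the equivalent at $0$, the continuity and the equivalent at infinity.

If $\Psi(c)=0$, then $\Phi_c=1$. For $c'<c$ we have $1\in\mathcal C_{c'}\subset\mathcal C_c$, so $\Psi(c')=0$. This contradicts the equivalent at $0$, and (i) is proved.

For (ii) and (iii), it is enough to consider sequences along which $k/T$ converges in $[0,\infty]$. The three theorems cover these, since $\rho_d(k,T)\to0$.
\end{proof}

We can now compare with \eqref{old}, restoring $\sigma_\e^2$. For $d<1/4$ the order $k/T$ is exact as long as $k=O(T)$. For $d\ge1/4$, the bounds \eqref{old} are too large by the factor $k^{2d}$ in the iterated limit, because $A_k(1)^2$ is of order $k^{-2d}$ and not merely bounded. They do not extend to all joint limits either: at $k=T$ they tend to $0$, whereas $R\to\sigma_\e^2\Psi(1)>0$.

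For $d>1/4$ the equivalent of the estimation error first \emph{decreases} with the order, until $k\asymp T^{1-1/(4d)}$. It then grows linearly until $k\asymp T$, and only logarithmically afterwards. We make no claim for orders beyond the range $k\le T^\alpha$, and we have no closed form for $\Psi$.

The total forecast error is $v_k+R(k,T)$. For FARIMA processes and fractional Gaussian noise, its excess over $\sigma_\e^2$ is thus equivalent to $\sigma_\e^2[d^2/k+\Psi(k/T)]$. Among all orders $k\le T^\alpha$, the best is $k\sim d\sqrt T$, with an excess equivalent to $2d\sigma_\e^2/\sqrt T$.

\section{Appendix}

\subsection{Proof of Lemma \ref{gauss}}\label{a1}

(i) Let $\phi_T(x)=\sum_t\phi(t/T)\ee^{itx}$. Summation by parts gives $|\phi_T(x)|\le CT/(1+T|x|)$. The covariance equals
\[
T^{-1}\int\phi_T(\lambda-\cdot)\overline{\psi_T(\mu-\cdot)}f.
\]
Put $y=1+T|\lambda-\mu|$. At points $x$ closer to $\lambda$ than to $\mu$,
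\[
(1+T|\mu-x|)^{-1}\le Cy^{-1+\eta/2}(1+T|\lambda-x|)^{-\eta/2}.
\]
By \eqref{f1} and \eqref{f2}, these points contribute at most
\[
Cy^{-1+\eta/2}f_T(\lambda)\le Cy^{-1+\eta/2+1/(2q)}\sqrt{f_T(\lambda)f_T(\mu)}.
\]
The exponent equals $-(1+\eta)/2$. The other points are treated symmetrically.

(ii) The kernel in the same formula is at most $C_{x,y}\kappa_T(\lambda-\cdot)$, and its integral is $T^{-1}\sum_t\ee^{it(x-y)/T}$. So the limit holds at every Lebesgue point of $f$.

(iii) For a unit vector $a\in\mathbb C^n$, let $\phi=\sum a_l\phi_l$ and $\mathsf q(a)=\Var\R\sum a_lZ_l$. This form is bounded by (i). By \eqref{f2},
\[
\mathsf q(a)+\mathsf q(ia)=\frac{\E|J_\phi(\lambda)|^2}{f_T(\lambda)}\ge\frac1C\int_{-1}^1|T^{-1}\phi_T(y/T)|^2\dd y .
\]
The integral tends to $\int_{-1}^1|\int_0^1\phi(s)\ee^{isy}\dd s|^2\dd y$, uniformly in $a$ and $x$. This limit is positive by analyticity, hence bounded below by compactness.

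A real subspace of $\mathbb C^n$ of dimension greater than $n$ contains a pair $a,ia$ with $a\ne0$. So at most $n$ eigenvalues of $\mathsf q$ can be small. Finally, (i) with $\mu=-\lambda$ gives $|\mathsf q(a)-\mathsf q(ia)|\le C\ell^{-1/2}$ outside $\mathcal E$. The last assertion follows by taking $\ell$ large.

(iv) By (iii), $\PP(|Z(\lambda)|\le x)\le Cx$. So $g(Z(\lambda))$ has bounded moments of all orders. View $Z$ as a linear image of a standard Gaussian vector, with values in $L^2(N)$ for the normalised measure. The squared norm of this linear map is at most the Hilbert-Schmidt norm of the covariance operator, which is $O((T|N|)^{-1/2})$ by (i). The Gaussian Poincar\'e inequality $\|G-\E G\|_{n,\Omega}\le C_n\|\nabla G\|_{n,\Omega}$ then gives, for $n\ge2$ and locally Lipschitz $g$,
\[
\|\av{g(Z)}N-\E\av{g(Z)}N\|_{n,\Omega}\le C_n(T|N|)^{-1/4}\sup_\lambda\|\nabla g(Z(\lambda))\|_{n,\Omega}.
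\]
This settles $\log^+|z|$ and $|z|^j$.

For $g=\log^-|z|$, put $\delta=\ee^{-1}(T|N|)^{-1/8}$ and $g_\delta=\log^-\max(|z|,\delta)$. The last display is $O(\delta)$ for $g_\delta$ and $g_{\ee\delta}$. The function $\chi=g_\delta-g_{\ee\delta}$ lies between $1_{|z|\le\delta}$ and $1_{|z|\le\ee\delta}$, so $\|\av{\chi(Z)}N\|_{n,\Omega}\le C_n\delta$. Since $0\le g-g_\delta\le g\chi$, Cauchy-Schwarz gives $\|\av{(g-g_\delta)(Z)}N\|_{n,\Omega}\le C_n\sqrt\delta$. \qed

\subsection{Proof of Lemma \ref{outer}}\label{a2}

Here $c=\nu/T$. Fix $\lambda$ and define the entire functions
\[
\sD(w)=\frac{D(\ee^{i(\lambda+w/\nu)})}{\sqrt{f_T(\lambda)}},\qquad\sJ(w)=\frac{J(\lambda+w/\nu)}{\sqrt{f_T(\lambda)}}.
\]
In the open upper half-plane, $\sD$ has no zeros and $|\sD|\ge|\sJ|$. Also $\Lambda(\lambda)=|\sD(i)|^{-2}$.

Let $\sX=1+\max_{|w|\le2c}|\sD|$. By \eqref{bern}, $\sX\le1+C\kappa_T*|J|(\lambda)/\sqrt{f_T(\lambda)}$, so all its moments are bounded. Harnack's inequality for $\log(\sX/|\sD|)$ in the disk $|w-i|<1$ gives
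\[
|\sD(i)|\ge\sX^{-2}\max_{|w-i|\le1/2}|\sJ(w)|^3 .
\]
We have $\sJ^{(l)}(i)=(i/c)^lZ_l$, where $Z_l$ is as in Lemma \ref{gauss}(iii) with $x=1/c$. By Cauchy's estimates,
\begin{equation}\label{cauchy}
\max_{|w-i|\le1/2}|\sJ(w)|\ge C_n^{-1}\max_{l<n}c^{-l}|Z_l| .
\end{equation}
Thus $\Lambda\le C_nc^{6n}\sX^4(\max_{l<n}|Z_l|)^{-6}$. Since $\PP(\max_{l<n}|Z_l|\le x)\le C_nx^n$, it suffices to take $n>12p$. \qed

\subsection{Proof of Lemma \ref{gehr}}\label{a3}

We first collect facts which also serve in Appendix \ref{a5}.

\emph{Weights.} Let $\Pi_+$ be the projection on positive frequencies. For $0<\delta<1$, the weight $(Mg)^\delta$ is in $\mathcal A_1$ with a constant depending only on $\delta$ \citep{cr}. The operator $\Pi_+$ is bounded on $L^p$ of an $\mathcal A_p$ weight, with a norm controlled by $p$ and the constant of the weight \citep{hmw}. By the duality between $\mathcal A_p$ and $\mathcal A_{p/(p-1)}$, it follows that
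\begin{equation}\label{wt}
\|(Mg)^{-\delta}\Pi_+\varphi\|_p\le C_{p,\delta}\|(Mg)^{-\delta}\varphi\|_p\qquad\text{if }0<\delta<1-1/p .
\end{equation}

\emph{Good arcs.} Let $\Po_Q$ be the Poisson mean at $z_Q=(1-m(Q))\ee^{ix_Q}$. For $g\ge0$, let $g^\sharp(Q)$ be the supremum of $\av gE$ over the arcs $E$ which meet $Q$ and have $|E|\ge|Q|$. Then
\begin{equation}\label{poi}
\av gQ\le C\Po_Qg,\qquad\Po_Qg\le Cg^\sharp(Q)\le C'\inf_QMg,\qquad\Po_Q\big((Mg)^\delta\big)\le C_\delta\,g^\sharp(Q)^\delta .
\end{equation}
Only the last inequality needs comment. By the $\mathcal A_1$ property, its left side is at most $C_\delta\operatorname{ess\,inf}_Q(Mg)^\delta$. The weak type inequality for $g1_{3Q}$ shows that $Mg\le Cg^\sharp(Q)$ on half of $Q$.

If $Q$ is good, each such $E$ is covered by at most two good arcs of length at most $4|E|$. Indeed, if $|E|>\pi/2$ we use $\T$. Otherwise take the dyadic arcs $N$ which meet $E$ and have $2|E|\le|N|<4|E|$. They satisfy $|x_N-x_Q|\le\frac54|N|\le3(|N|-|Q|)$, so they are good by transitivity. Hence, for good $Q$,
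\begin{equation}\label{good}
g^\sharp(Q)\le8\sup_{N\text{ good}}\av gN,\qquad(F/F_*)^\sharp(Q)\le8,\qquad F^\sharp(Q)\le C\inf_QMF_* .
\end{equation}

\emph{The normal equations.} They say that $wP$ has no frequencies in $[1,k]$. So
\begin{equation}\label{GH}
wP=\overline G+z^kH,\qquad H=\Pi_+(z^{-k}wP),
\end{equation}
with $G$ analytic. Let $P^*=z^k\overline P$. The function $F=\overline{PG}+P^*H$ is real, and its positive frequency part is $P^*H$. Therefore
\begin{equation}\label{dc}
\Po_QF=\int F+2\R(P^*H)(z_Q).
\end{equation}

We now prove the lemma. We may assume that $\T$ is good, since otherwise $F_*$ is constant. Define $a>1$ by $1/a=1/q+2\theta$. Then $w\in L^a$, so $G,H\in H^a$. Put
\[
g=w(F/F_*)^\theta,\qquad\omega=(M(g^a))^{1/a}\ge g,\qquad V=F_*^{1/2}|H|\,\omega^{-1/2}.
\]

Let $1\le s\le1/(1-\theta)$. We have $|wP|^2/\omega\le F^{1-\theta}F_*^\theta$. By Jensen's inequality on each member of $\mathcal Q$, the $L^s$ norm of this function is at most $\|F_*\|_s$. Apply \eqref{wt} with $\delta=1/(2a)$ and $p=2s$; its constant is uniform for $p\in[2,4]$ by interpolation. We obtain $\|V\|_s\le C\|F_*\|_s$.

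Let $Q$ be good and let $f_Q=\operatorname{ess\,inf}_Qf$. H\"older's inequality, H1 and \eqref{good} give $(g^a)^\sharp(Q)\le Cf_Q^a$. So \eqref{poi}, \eqref{f3} and \eqref{good} yield
\[
\Po_Q\omega\le Cf_Q,\qquad\Po_Q(1/f)\le C/f_Q,\qquad\Po_Q(F/F_*)+\Po_Q\log^-h\le C .
\]
On the circle, $|P^*H|^2=V^2(F/F_*)\,\omega f^{-1}h^{-1}$. By subharmonicity and Jensen's inequality,
\[
|(P^*H)(z_Q)|\le\exp\Po_Q\log|P^*H|\le C(\Po_QV^{1/2})^2\le C\inf_Q(MV^{1/2})^2 .
\]
Let $M_0$ be the dyadic maximal operator. The parent of each member of $\mathcal Q$ is good, so $M_0F_*(\lambda)$ is at most twice the largest $\av FQ$ over good $Q\ni\lambda$. With \eqref{dc} and the maximal theorem in $L^{2s}$, we get
\[
\|M_0F_*\|_s\le C_1\|F_*\|_s,
\]
where $C_1\ge1$ does not depend on $s$.

For $x>x_0:=\int F$, the Calder\'on-Zygmund decomposition gives $\int_{F_*>x}F_*\le2x\,m(M_0F_*>x)$. Multiply by $(s-1)x^{s-2}$ and integrate over $x>x_0$:
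\[
\int F_*^s\le x_0^s+2(s-1)\int(M_0F_*)^s\le x_0^s+2(s-1)C_1^2\int F_*^s .
\]
The integrals are finite because $\mathcal Q$ is finite. The lemma follows once $4(s-1)C_1^2\le1$. \qed

\subsection{Proof of Lemma \ref{trial}}\label{a4}

We keep the notation of Appendix \ref{a2}. For a large fixed integer $n$, let $\mathcal G$ be the event $\sX\le c^n|\sD(0)|$. Since $|\sD(0)|=|Z(\lambda)|$, its complement has probability at most $C_nc^{-n/2}$.

On $\mathcal G$, let $w_j$ be the zeros of $\sD$ in $|w|\le2\sqrt c$. By Jensen's formula in $|w|\le2c$, there are at most $2n$ of them. Write $\sD(w)=h(w)\prod_j(w-w_j)$. By the maximum principle, $|h|\le c^n|h(0)|$ in $|w|\le2c$. The Borel-Carath\'eodory inequality then gives
\[
|h'/h|\le C_nc^{-1/2}\log c\le C_n'c^{-1/3}\qquad\text{in }|w|\le\sqrt c .
\]

(i) Since $\operatorname{Im}w_j\le0$, we have $|\sD(w)|\le C_n|\sD(i)|$ for $|w-i|\le1/2$. By \eqref{cauchy},
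\[
\Lambda\le C_n\big(|Z_0|^2+|Z_1|^2/c^2\big)^{-1}\qquad\text{on }\mathcal G .
\]
By Lemma \ref{outer}, we can fix $n$ so that the complement of $\mathcal G$ contributes $O(1)$ to $\E\Lambda^t$ for all $t\le2$.

Outside $\mathcal E$, the pair $(Z_0,Z_1)$ has a density at most $C\ee^{-|\cdot|^2/C}$ on $\mathbb C^2$. Integrating first in $Z_0$, we get $\E\Lambda^t\le Cc^{2t-2}$ for $1<t<2$.

On $\mathcal E$, Lemma \ref{gauss}(iii) provides independent standard normal variables $\xi_1,\xi_2$ with $|\xi_1|\le C|Z_0|$ and $|\xi_2|\le C|(Z_0,Z_1)|$. Then $\Lambda\le Cc/|\xi_1\xi_2|$ on $\mathcal G$, and so $\E\Lambda^{t_0}\le C_{t_0}c$ for $0<t_0<1$. Interpolate with the bound of Lemma \ref{outer} for $\E\Lambda^2$. If $t_0$ and $t$ are close enough to $1$, we get $\E\Lambda^t\le Cc^{1/(\alpha-1)}\le CT$, because $\alpha<2$. By \eqref{f3}, $\int(f/f_T)^t\le C$ and $\int_{\mathcal E}(f/f_T)^t\le C/T$. This proves (i).

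(ii) We have
\[
\Xi(\lambda)=\int W(x)\Big(\frac{\sD(0)}{\sD(x+i)}-1\Big)\dd x.
\]
Let $\zeta(\lambda)=c^{-1/3}+\sup(1+|w|)^{-1}$, where $w$ runs over all zeros of $\sD$. For real $x$ we have $|x+i-w_j|\ge1$, hence
\[
\Big|\frac{-w_j}{x+i-w_j}-1\Big|\le\frac{C(1+|x|)^2}{1+|w_j|}.
\]
So on $\mathcal G$, for $|x|\le c^{1/3}$, the bracket in the integral is at most $C_n(1+|x|)^{4n+1}\zeta(\lambda)$ in modulus. For all $x$, its norm in $L^{2p}(\PP)$ is at most $C(1+|x|)c^{C_p}$, by Lemma \ref{outer} and \eqref{f2}. Given $p$ and $b$, we take $n$ large and use the decay of $W$ to obtain
\begin{equation}\label{xi}
|\Xi|\le C_n\zeta+\zeta_1,\qquad\sup_\lambda\|\zeta_1(\lambda)\|_{p,\Omega}\le Cc^{-b}.
\end{equation}

Suppose that $\sD$ vanishes at some point of $|w|\le yc$, where $y\le1$. By reflection so does $\sJ$. Taylor's formula gives $|Z(\lambda)|\le y\sX_1$, where
\[
\sX_1=\sum_{l\ge1}\frac{|J_{s^l}(\lambda)|}{l!\sqrt{f_T(\lambda)}}.
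\]
Let $\xi=Z(\lambda)$ outside $\mathcal E$. On $\mathcal E$, let $\xi$ be a real component of $Z(\lambda)$ with variance at least $1/C$. Gaussian regression gives $\sX_1\le C|\xi|+\sX_2$, where $\sX_2$ is independent of $\xi$ and has bounded moments. For small $y$ we get $|\xi|\le2y\sX_2$. This has probability at most $Cy^2$ outside $\mathcal E$ and at most $Cy$ on $\mathcal E$. Therefore
\[
\EE\zeta^p\le C\big(c^{-p/3}+c^{-2}+(cT)^{-1}\big)\le Cc^{-2}.
\]
With \eqref{xi}, this proves (ii).

(iii) Use \eqref{xi} with $p=6$ and $n\ge2b$, and let $\lambda$ be the centre of $Q$. On $\mathcal G$, for $|x|\le\ell'\le\sqrt c$,
\[
\zeta(\lambda+x/k)\le2c^{-1/3}+\sum_j(1+|x-w_j|)^{-1}.
\]
So $\av{\zeta^4}Q\le C_n(c^{-4/3}+1/\ell')$ on $\mathcal G$. For $\ell'$ and $c$ large, this gives $\av{|\Xi|^4}Q\le\epsilon^4/2+8\av{\zeta_1^4}Q$ on $\mathcal G$. Outside $\mathcal G$ we use $\zeta\le2$. \qed

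\subsection{Proof of Lemma \ref{stab}}\label{a5}

We may assume that $\T$ is good, since otherwise $\mathcal O=\T$. We use \eqref{wt}--\eqref{dc} with $w=I$ and $P=\hA$. Put $u=\hA D$, $u_1=\hA^*D$ and $S^*=z^k\overline S$, so that $|u|^2=|u_1|^2=F$. Multiplying \eqref{GH} by $z^{-k}S$ and by $\overline S$ gives
\[
(1+\Xi)\overline{u_1}=\overline{S^*G}+SH,\qquad(1+\overline\Xi)u=\overline{SG}+S^*H .
\]
Applying $\Pi_+$, we get
\begin{equation}\label{id}
SH=\Pi_+(\Xi\,\overline{u_1}),\qquad u-D(0)=S^*H-\Pi_+(\overline\Xi u).
\end{equation}

Let $g=\epsilon+|\Xi|(F/F_*)^{1/2}$ and $\omega=(M(g^{4/3}))^{3/4}\ge g$. The number $x=\|\Xi F^{1/2}/\omega\|_p$ is finite. Since $3/4<1-1/p$ and $|S^*H|=|SH|$ on $\T$, \eqref{wt} and \eqref{id} give
\begin{equation}\label{x}
\|SH/\omega\|_p+\|(u-D(0))/\omega\|_p\le C_px .
\end{equation}

Let $Q$ be good. By H\"older's inequality, \eqref{poi} and \eqref{good}, $\Po_Q\omega\le C\epsilon$ and $|\Xi(z_Q)|\le C\epsilon$. We take $\epsilon$ so small that the last bound is at most $1/2$. Now $\hA^*H=u_1SH/(1+\Xi)$ and $|u_1(z_Q)|^2\le\Po_QF$. So \eqref{dc} yields
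\[
\Po_QF\le2\hv+16|(SH)(z_Q)|^2.
\]
By subharmonicity of $\log|SH|$ and Jensen's inequality,
\begin{equation}\label{sub}
|(SH)(z_Q)|\le\Po_Q\omega\cdot\Po_Q(|SH|/\omega)\le C\epsilon\inf_QM(SH/\omega).
\end{equation}
Applying this to the parents of the members of $\mathcal Q$, we obtain
\[
MF_*\le C\hv+C\epsilon^2M\big[(M(SH/\omega))^2\big].
\]
Put $\chi=|\Xi|(F/MF_*)^{1/2}/\omega\le1$. By the maximal theorem and \eqref{x},
\[
x=\|\chi(MF_*)^{1/2}\|_p\le C\hv^{1/2}\|\chi\|_p+C_p\epsilon x .
\]
These constants do not depend on $\ell'$. We fix $\epsilon$ with $C_p\epsilon\le1/2$, so that $x\le C\hv^{1/2}\|\chi\|_p$.

A point $\lambda\notin\mathcal O$ lies in a good arc $Q$ with $2\ell'\le k|Q|\le4\ell'$. The trigonometric polynomial $F$ has degree at most $2k$. By \eqref{bern} and \eqref{good}, $F(\lambda)\le C_{\ell'}MF_*(\lambda)$. Since $\omega\ge\epsilon$, it follows that
\[
\int\chi^p\le m(\mathcal O)+C_{p,\ell'}\int|\Xi|^p.
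\]
At the same points, the Poisson mean of $\omega$ at $r\ee^{i\lambda}$ is at most $C_{\ell'}\Po_Q\omega\le C_{\ell'}$. As in \eqref{sub}, this gives $|u^{(r)}-D(0)|\le C_{\ell'}M((u-D(0))/\omega)$ outside $\mathcal O$. The maximal theorem and \eqref{x} complete the proof. \qed

\end{document}
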